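# A Logarithmic Barrier to First-Order Convergence of Idempotent Expansions in Switched Linear-Quadratic Stochastic Control

Claude

*Autonomous unpublished manuscript*

*Abstract.* The idempotent method of Kaise and McEneaney replaces a continuous-time stochastic control problem by a dynamic program with $N$ equal time steps. We find the worst-case order of the resulting error for switched linear-quadratic problems with a compact control set. The noise may be controlled and degenerate, but does not depend on the state. We construct a problem with polynomial data whose error at one initial state is at least $c(\log N)/N$ for all large $N$. We also prove that the error is $O((\log N)/N)$, locally uniformly in the initial state, for every problem in the class. It is $O(1/N)$ if the drift matrices preserve the span of the noise directions.

## I. Introduction

Idempotent methods represent a value function as a pointwise minimum of quadratic forms, and so avoid a grid in space. Kaise and McEneaney [7] extended these methods to continuous-time stochastic control; see also [2], [10]. They discretize time, prove convergence by viscosity methods, and use the min-plus distributive property to propagate the quadratic forms for switched linear-quadratic problems. They leave two errors to be estimated, one from the time discretization and one from pruning the set of quadratics. Lower bounds for approximation by few quadratics appear in [5]. Our subject is the first error, which remains even if every quadratic is kept.

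The closest earlier results concern piecewise constant policies with time step $h$. For degenerate diffusions with bounded Lipschitz data, Krylov [8] bounded the error by $Ch^{1/6}$. Jakobsen, Picarelli and Reisinger [6] improved this to $Ch^{1/4}$, which is still the estimate used in recent work [3]. They also obtained first order under smoothness assumptions on the discrete value function, while noting that this function is not smooth in general. First order has been observed numerically [11]. With affine dynamics and quadratic costs, one might expect it always to hold.

We will show that it does not, and that the worst case for the quadratic class of [7] is exactly of order $h\log(1/h)$. To our knowledge, both the lower and the upper bound are new. In our example the controller pays to switch the noise on, and the drift makes the effect of this noise grow linearly in time. The state should then follow a boundary which expands like $t^3$. A controller restricted to whole time steps loses an amount of order $h$ on each of logarithmically many intervals $[s,2s]$.

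For the upper bound, we follow Krylov [8] in perturbing the coefficients and smoothing the discrete value function. Our smoothing law is exactly invariant under a randomized rounding of the control. This use of an invariant law is inspired by online vector balancing [9]. The smoothing is generated by the system's own noise, at the price of a few extra steps whenever the drift turns the noise into a new direction. These occasions are counted by the determinant-doubling argument used for linear bandits [1].

## II. Problem Definition and Main Results

Let $B$ be a Brownian motion with respect to a filtration $\mathcal F_\cdot$. Controls $a_\cdot$ are progressively measurable with values in a set $\mathcal A$. The dynamics and value are

$$d\xi_t=f(\xi_t,a_t)\,dt+\sigma_{a_t}\,dB_t,\qquad \xi_0=x\in\mathbb R^n,\qquad f(x,a)=A_ax+b_a,$$

$$V(x)=\inf_{a_\cdot}\mathbf E\Big\{\int_0^T l(\xi_t,a_t)\,dt+\Psi(\xi_T)\Big\}.\tag{1}$$

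We assume the following.

(Q1) $\mathcal A$ is a compact metric space, and $A_a,b_a,\sigma_a$ are continuous in $a$.

(Q2) $l$ is bounded below, and $l(\cdot,a)$ is a polynomial of degree at most two whose coefficients are continuous in $a$.

(Q3) $\Psi$ is bounded below, and is an infimum of polynomials of degree at most two with uniformly bounded coefficients.

These conditions hold in [7, Section V], where $a=(u,m)$ consists of a continuum-valued control and a mode.

Let $h=T/N$ and $t_k=kh$, and let $w$ have the normal law $\mathcal N(0,hI)$. The discrete value of [7] at time zero is $V^N=F^N\Psi$, where

$$F\phi(x)=\inf_{a\in\mathcal A}\big\{hl(x,a)+\mathbf E\,\phi(x+hf(x,a)+\sigma_aw)\big\}.$$

We write $p(x)=1+|x|^2$. Positive constants $c,C$ depend only on the problem data, and may change from line to line.

**Theorem 2.1:** There is a problem of the form in [7, Section V] such that, for all sufficiently large $N$,

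$$V^N(0)-V(0)\ge c\,\frac{\log N}{N}.$$

It has $n=4$, scalar Brownian motion, no continuum-valued control, four modes with a common drift, running costs with positive-definite Hessians, and $\Psi=0$.

Discarding quadratics raises their minimum, and $F$ is monotone. The same lower bound therefore holds when a subset of the quadratics is selected at each step, by any rule.

**Theorem 2.2:** Under (Q1)–(Q3), for all $N\ge2$ and $x\in\mathbb R^n$,

$$-\frac{Cp(x)}{N}\le V^N(x)-V(x)\le Cp(x)\,\frac{\log N}{N}.\tag{2}$$

Let $\mathcal S$ be the span of the ranges of all the $\sigma_a$. If $A_a\mathcal S\subset\mathcal S$ for all $a$, the factor $\log N$ may be omitted.

Adding constants, we may suppose $l,\Psi\ge0$. Call $\phi$ *regular* if $0\le\phi\le Cp$ and $\phi-C|\cdot|^2$ is concave. Both $\Psi$ and $l(\cdot,a)$ are regular. A regular function satisfies

$$|\phi(x)-\phi(x')|\le C(1+|x|+|x'|)|x-x'|,\tag{3}$$

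$$\mathbf E\,\phi(X)\le\phi(\mathbf EX)+C\,\mathbf E|X-\mathbf EX|^2.\tag{4}$$

Indeed, for each $x$ there is a $q$ with $0\le\phi(x+y)\le\phi(x)+q\cdot y+C|y|^2$ for all $y$, which forces $|q|^2\le4C\phi(x)$. Since $0\le V,V^N\le Cp$, it suffices to treat large $N$.

We use the dynamic programming principle (DPP) in its standard forms, including at stopping times [4]. In particular, $F^k\Psi$ is the optimal cost of the $k$-step Euler chain, whether or not independent randomization is allowed.

**Lemma 2.3:** Assume (Q1)–(Q3). Let $\overline V^N$ be the infimum in (1) over controls which are constant on each $[t_k,t_{k+1})$. Then $|\overline V^N-V^N|\le Chp$.

*Proof:* Fix such a control, and let $\eta_k$ be the Euler chain with the same control and noise. By variation of constants, $\xi_{t_k}$ obeys the Euler recursion with a remainder of conditional mean $O(h^2(1+|\xi_{t_k}|))$ and conditional variance $O(h^3)$. Gronwall's inequality gives $\mathbf E|\xi_{t_k}-\eta_k|^2\le Ch^2p(x)$. By Itô's formula, $\mathbf E\,l(\xi_t,a_t)$ varies by at most $Chp(x)$ within a step. Hence, by (3), the two costs differ by at most $Chp(x)$. ∎

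As $\overline V^N\ge V$, this proves the left inequality in (2). It also shows that both theorems hold for piecewise constant policies with exact dynamics.

## III. The Lower Bound

Take $T=1/10$, $\Psi=0$, and modes $(\alpha,\epsilon)\in\{0,1\}\times\{-1,1\}$. The dynamics and running cost are

$$d\xi^1=\alpha\,dB,\qquad d\xi^2=\xi^1dt,\qquad d\xi^3=dt,\qquad d\xi^4=\xi^3dt,$$

$$l(x,\alpha,\epsilon)=3|x|^2+4\epsilon(x_1x_3-x_2)+\alpha q(x),$$

$$q(x)=1-3T-T^3+3(1+T^2)x_3-6Tx_4+2x_3x_4 .$$

The quadratic part of $l$ is at least $(3-\sqrt5)|x|^2$, so completing the square gives the form required in [7].

Start from $\xi_0=0$. Then $\xi^3_t=t$ and $\xi^4_t=t^2/2$, so $q(\xi_t)=1-3(T-t)-(T-t)^3$. By the Itô isometry,

$$3\,\mathbf E\int_0^T\big[(\xi^1_t)^2+(\xi^2_t)^2\big]dt=\mathbf E\int_0^T\alpha_t\big[3(T-t)+(T-t)^3\big]dt.$$

Set $Y_t=t\xi^1_t-\xi^2_t$. Up to a constant independent of the control, the total cost is $\mathbf E\int_0^T(\alpha_t+4\epsilon_tY_t)\,dt$. Minimizing over $\epsilon$ leaves the scalar problem

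$$dY_t=t\alpha_t\,dB_t,\qquad \text{minimize }\ \mathbf E\int_0^T(\alpha_t-4|Y_t|)\,dt.\tag{5}$$

By Lemma 2.3, it is enough to show that every piecewise constant $\alpha$ misses the optimal value of (5) by at least $ch\log(1/h)$.

We first subtract an explicit subsolution. Let $\theta=2T/3=1/15$ and $r(t)=\min\{t^3,\,2(T-t)t^2\}$. Thus $r(t)=t^3$ on $[0,\theta]$, and $r$ decreases on $[\theta,T]$. Define

$$W(t,y)=\begin{cases}W_0(t)-y^2/t^2,&|y|\le r(t),\\ 4t|y|-\frac92|y|^{4/3}-\frac32\theta^4,&t^3<|y|<\theta^3,\\ -4(T-t)|y|,&\text{otherwise,}\end{cases}$$

where $W_0(t)=(t^4-3\theta^4)/2$ for $t\le\theta$, and $W_0(t)=-4(T-t)^2t^2$ for $t\ge\theta$. The pieces match to first order, $W$ extends continuously to $(0,0)$, $|W_y|\le4T$, and $W(T,\cdot)=0$.

Put $G=W_t-4|y|$ and $H=1+\frac12t^2W_{yy}$. Then

$$G(t,y)=\frac2{t^3}\Big[(t^3-|y|)^2-(t^3-r(t))^2\Big]\mathbf 1_{\{|y|\le r(t)\}},$$

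and $H$ equals $0$, $1-t^2|y|^{-2/3}$ and $1$ in the three respective regions. Both functions are nonnegative, and $G$ is nonincreasing in $|y|$.

Itô's formula applies to $W$ by mollification, since $t^2W_{yy}$ is bounded and $d\langle Y\rangle$ does not charge the curves on which it jumps. For a process started at $(t,y)$, it gives

$$\mathbf E\int_t^T(\alpha_s-4|Y_s|)\,ds=W(t,y)+\mathbf E\int_t^T(G+\alpha_sH)(s,Y_s)\,ds.$$

Let $D(t,y)\ge0$ be the infimum of the last expectation over all controls. It is even in $y$. It is also $8T$-Lipschitz in $y$, being a difference of two $4T$-Lipschitz functions.

For a control started at $(0,0)$, write

$$\Gamma(s,t)=\mathbf E\int_s^t(G+\alpha_uH)(u,Y_u)\,du.$$

Its excess cost in (5) is $\Gamma(0,T)-D(0,0)$. We do not know $D(0,0)$ explicitly. The next two lemmas show that, nevertheless, a loss incurred early cannot be fully recovered later.

**Lemma 3.1:** We have $D(0,0)\le D(t,y)+5t^6$ if $t\le\theta$ and $|y|\le t^3$. For $t=\theta$, this holds for every $y$.

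*Proof:* We first show that $D$ is nonincreasing in $|y|$. Let $|y|\le|y'|$ and take any control from $(t,y)$. Let $\tau$ be the first time that $|Y|=|y'|$, or $T$ if there is none. By the DPP and the monotonicity of $G$, the cost of this control in the problem defining $D$ is at least

$$\mathbf E\Big[\int_t^\tau G(s,y')\,ds+D(\tau,y')\Big].$$

For each value of $\tau$, the bracket is at least $D(t,y')$, since one may wait at $y'$ with $\alpha=0$. Hence $D(t,y)\ge D(t,y')$.

Next, let $\delta>0$. Choose a nonnegative, nondecreasing, right-continuous step function $\beta$ on $[0,\theta]$ with $0\le s^6-\beta(s)^2\le\delta$. From $(0,0)$, use $\alpha_s=\mathbf 1_{\{|Y_s|<\beta(s)\}}$. On each of the finitely many steps of $\beta$ the noise runs until an exit time, so this control is well defined. It keeps $|Y_s|\le\beta(s)\le s^3$, and so $H=0$ along the path.

The function $e(s)=s^6-\mathbf EY_s^2$ satisfies $e(s)\le s^6\,\mathbf E\alpha_s+\delta$. Therefore

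$$e'(s)=6s^5-s^2\,\mathbf E\alpha_s\le6s^5-s^{-4}(e(s)-\delta).$$

As $e(0)=0$, comparison gives $e(s)\le6s^9+\delta$. Consequently,

$$\mathbf E(s^3-|Y_s|)\le\min\{s^3,\ 6s^6+\delta s^{-3}\}.$$

Also $G(s,Y_s)\le2(s^3-|Y_s|)$. Apply the DPP and the Lipschitz bound for $D$, and let $\delta\to0$. This yields

$$D(0,0)\le\tfrac{12}7t^7+48Tt^6+D(t,t^3)\le5t^6+D(t,t^3).$$

Monotonicity gives the first claim. The second follows because $D(\theta,\theta^3)=0$, as the control $\alpha=0$ shows. ∎

We also need to control excursions beyond the boundary. Let $R_t=(|Y_t|-\frac32t^3)^+$. For $t\le\theta$, we have $H>1/5$ wherever $R_t>0$. So for a stopping time $\tau\le s\le\theta$, with $s$ deterministic, Itô's formula gives

$$\mathbf ER_\tau^2+9\,\mathbf E\int_0^\tau t^2R_t\,dt=\mathbf E\int_0^\tau t^2\alpha_t\mathbf 1_{\{R_t>0\}}\,dt\le5s^2\,\Gamma(0,\tau).\tag{6}$$

**Lemma 3.2:** For every control and every $t_*\in(0,\theta)$,

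$$\Gamma(0,T)-D(0,0)\ge\tfrac12\Gamma(0,t_*)-60t_*^6.$$

*Proof:* Let $\tau=\theta\wedge\inf\{t\ge t_*:|Y_t|\le t^3\}$. By the DPP and Lemma 3.1,

$$\Gamma(0,T)\ge\Gamma(0,\tau)+D(0,0)-5\,\mathbf E\tau^6.\tag{7}$$

On $[t_*,\tau]$ the sign of $Y$ is constant, so $|Y|$ is a martingale there. Hence

$$\mathbf E\big[\tau^3|Y_\tau|-t_*^3|Y_{t_*}|\big]=\mathbf E\int_{t_*}^\tau3t^2|Y_t|\,dt,$$

which by $|Y_t|\le\frac32t^3+R_t$ and (6),

$$\le\tfrac34\mathbf E\tau^6+\tfrac53\theta^2\,\Gamma(0,\tau).$$

On $\{\tau>t_*\}$ we have $|Y_\tau|\ge\tau^3$, so always $\tau^3|Y_\tau|\ge\tau^6-t_*^6$. Also $t_*^3|Y_{t_*}|\le2t_*^6+\frac12R_{t_*}^2$. Using (6) once more,

$$\mathbf E\tau^6\le12t_*^6+17\theta^2\,\Gamma(0,\tau).$$

Substitute this in (7), and note that $85\theta^2<1/2$. ∎

We now find the loss on a single time scale.

**Lemma 3.3:** There is $c>0$ such that the following holds for all small $h$. Let $\alpha$ be constant on each $[t_k,t_{k+1})$, and let $s$ be a grid point with $h^{1/5}\le s\le\theta/2$. If $\Gamma(0,s)\le s^4/20$, then $\Gamma(s,2s)\ge ch$.

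*Proof:* Let $d=s\sqrt h$, which is the size of one noisy step of $Y$. Note that $s^3/d\ge h^{-1/10}$. For each step in $[s,2s]$, write $Y_k=Y_{t_k}$, $\alpha_k=\alpha_{t_k}$, and

$$z_k=\frac{|Y_k|-t_k^3}{d},\qquad \delta_k=\frac{t_{k+1}^3-t_k^3}{d}\le12d\le\tfrac12.$$

Fix $\psi\in C^2(\mathbb R)$ with $\psi(z)=e^z$ for $z\le-2$ and $\psi(z)=-z$ for $z\ge-1$. Then $\psi'$ is bounded, $-C-z^+\le\psi(z)\le C$, and $|\psi(z)-e^z|\le Ce^{2z}$.

If $g$ is centered normal with variance in $[1,4]$, then $\mathbf E\psi(z+g)-\psi(z)$ is at least $-C$. It is also at least $(e^{1/2}-1)e^z-Ce^{2z}$. So there is a constant $\bar z>0$ with

$$\mathbf E\psi(z+g)-\psi(z)\ge-C\,\mathbf 1_{\{z\ge-\bar z\}}.\tag{8}$$

Define

$$\chi(t,y)=\psi\Big(\frac{y-t^3}d\Big)+\psi\Big(\frac{-y-t^3}d\Big).$$

At $(t_k,Y_k)$, one argument of $\psi$ is $z_k$ and the other is at most $-h^{-1/10}$. Advancing time lowers both by $\delta_k$, and so

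$$\chi(t_{k+1},Y_k)-\chi(t_k,Y_k)\ge\tfrac12\delta_k-Cd\,\mathbf 1_{\{z_k<-1/2\}}.\tag{9}$$

When $\alpha_k=1$, the increment $(Y_{k+1}-Y_k)/d$ is conditionally normal with variance in $[1,4]$. By (8),

$$\mathbf E\big[\chi(t_{k+1},Y_{k+1})-\chi(t_{k+1},Y_k)\,\big|\,\mathcal F_{t_k}\big]\ge-C\alpha_k\mathbf 1_{\{z_k\ge-\bar z\}}.\tag{10}$$

Let $\gamma_k=\mathbf E[\int_{t_k}^{t_{k+1}}(G+\alpha_kH)\,dt\,|\,\mathcal F_{t_k}]$. We will bound the negative terms in (9) and (10) by multiples of $\gamma_k$.

Suppose $z_k<-1/2$. At each time $t$ in the step, $|Y_t-Y_k|\le d/4$ with conditional probability at least $c$. On that event $t^3-|Y_t|\ge d/4$, so $G\ge cd^2/s^3$. Hence $\gamma_k\ge chd^2/s^3$.

Suppose instead that $\alpha_k=1$ and $z_k\ge-\bar z$. At each time $t$ in the second half of the step, $|Y_t|\ge t^3+d$ with conditional probability at least $c$. On that event $H\ge1-(1+d/t^3)^{-2/3}\ge cd/s^3$. Hence $\gamma_k\ge chd/s^3$.

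Both negative terms are therefore at most $Cs^3\gamma_k/(hd)$ in magnitude. Sum (9) and (10) over the steps, using $\sum\delta_k=7s^3/d$:

$$\mathbf E\chi(2s,Y_{2s})-\mathbf E\chi(s,Y_s)\ge\frac{s^3}d\Big(\frac72-\frac Ch\,\Gamma(s,2s)\Big).$$

The left side is at most $C+(\frac12s^3+\mathbf ER_s)/d$. By (6) and the hypothesis, $\mathbf ER_s\le s^3/2$. For small $h$, the left side is thus at most $2s^3/d$, and the claim follows. ∎

*Proof of Theorem 2.1:* Let $\alpha$ be piecewise constant, and take $t_*=h^{1/6}$. We claim that $\Gamma(0,t_*)\ge ch\log(1/h)$.

This is immediate if $\Gamma(0,t_*)>h^{4/5}/20$. Otherwise, Lemma 3.3 applies to each $s=2^ih\lceil h^{-4/5}\rceil$, $i\ge0$, with $2s\le t_*$. There are at least $\frac1{30}\log_2(1/h)-3$ such intervals $[s,2s]$, and they do not overlap. This proves the claim.

By Lemma 3.2, the excess cost of $\alpha$ is at least $ch\log(1/h)-60h$. Lemma 2.3 completes the proof. ∎

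## IV. Perturbed Dynamic Programming and Rounding

We return to general data satisfying (Q1)–(Q3), with $l,\Psi\ge0$, and prepare two tools for the upper bound. The first allows us to perturb the diffusion coefficient and to take extra steps. Define

$$\widetilde F\phi(x)=\inf_{a,e}\big\{hl(x,a)+|e|^2+\mathbf E\,\phi(x+hf(x,a)+(\sigma_a+e)w)\big\},$$

where $e$ ranges over all matrices of the size of $\sigma_a$, with the Frobenius norm.

Let $v_j=\widetilde F^j\Psi$ for $0\le j\le2N$, and $v_j=0$ for $j>2N$. One application of $\widetilde F$ changes a regularity constant $K$ to at most $(1+Ch)K+Ch$, so the $v_j$ are regular uniformly in $j$ and $N$. For all $j\ge0$, $a$ and $e$,

$$v_{j+1}(x)\le hl(x,a)+|e|^2+\mathbf E\,v_j(x+hf(x,a)+(\sigma_a+e)w).\tag{11}$$

**Lemma 4.1:** For all $j\ge0$,

$$v_j\le\Psi+Cjhp,\qquad v_{N+j}\ge V^N-C(1+j)hp.$$

*Proof:* For the first inequality we may take $j\le2N$. Use a constant control and $e=0$. The final state has mean within $Cjh(1+|x|)$ of $x$ and variance at most $Cjh$. Now apply (3) and (4).

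The second inequality is trivial for $j>N$, because then $jh>T$ and $V^N\le Cp$. For $j\le N$ it follows from

$$F^k\Psi\le v_k+Chp\qquad(k\le2N),\tag{12}$$

$$F^{k-1}\Psi\le F^k\Psi+Chp\qquad(N<k\le2N).\tag{13}$$

For (12), take a perturbed strategy with finite penalty $\Pi=\mathbf E\sum|e_i|^2$. Run the unperturbed chain with the same controls and noise. The mean square distance between the two chains is at most $Ch\Pi$. By (3), their costs without the penalty differ by at most

$$C\sqrt{h\Pi p(x)}+Ch\Pi\le\Pi+Chp(x).$$

For (13), take a $k$-step strategy with controls $a_i$, noises $w_i$ and states $\eta_i$. Choose $\iota$ independently and uniformly from $\{0,\dots,k-1\}$. Form a randomized $(k-1)$-step strategy which uses the same controls, but generates $w_\iota$ internally and omits step $\iota$. Keep the original indexing, so that its states satisfy $\eta'_{\iota+1}=\eta'_\iota$. With $P_i=(I+hA_{a_{i-1}})\cdots(I+hA_{a_0})$,

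$$\eta_i-\eta'_i=\mathbf 1_{\{\iota<i\}}P_iP_{\iota+1}^{-1}\big(hf(\eta_\iota,a_\iota)+\sigma_{a_\iota}w_\iota\big).$$

The $P_i$ and their inverses are uniformly bounded, so this has second moment at most $Chp(x)$. Its average over $\iota$ is

$$\frac1kP_i\sum_{m<i}P_{m+1}^{-1}\big(hf(\eta_m,a_m)+\sigma_{a_m}w_m\big).$$

The noise terms in the sum are martingale differences, so the average has $L^2$ norm at most $Ch\sqrt{p(x)}$.

Apply (4) to the randomness in $\iota$, and then (3). We find that replacing $\eta$ by $\eta'$ increases each $\mathbf E\,l(\eta_i,a_i)$, and $\mathbf E\Psi(\eta_k)$, by at most $Chp(x)$. The omitted running cost is nonnegative, and (13) follows. ∎

The second tool replaces an average of several controls by a single, randomly chosen one. The choice is correlated with an auxiliary random vector, whose law is exactly restored after the step.

**Lemma 4.2:** Let $n,n'\ge1$ and $L>0$. There is a product $\pi$ of rotation-invariant probability densities on $\mathbb R^n$ and $\mathbb R^{n'}$, with finite fourth moments, which has the following property.

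Let $(m_s,S_s)$ be a measurable family of means and covariances on $\mathbb R^{n+n'}$, with norms at most $L$. Let $\mu$ be a probability measure on the indices $s$, and let $\bar m,\bar S$ be the $\mu$-averages. Then there is a measurable family of probability densities $\pi_s\le2\pi$, with means $(\bar m-m_s)/2$, such that

$$\int\pi_s\,d\mu=\pi,\qquad\int\pi_s*\mathcal N(m_s,S_s)\,d\mu=\pi*\mathcal N(\bar m,\bar S).\tag{14}$$

*Proof:* We use the transform $\hat\phi(\omega)=\int e^{i\omega\cdot x}\phi(x)\,dx$. Let $\beta(z)=z/(e^z-1)$, which is analytic near zero, and set

$$z_s(\omega)=i\omega\cdot(m_s-\bar m)-\tfrac12\omega^T(S_s-\bar S)\omega,\qquad K_s=\frac{\beta(z_s)}{\int\beta(z_u)\,d\mu(u)}.$$

On a ball $|\omega|\le2\varepsilon$, the $K_s$ are smooth. The radius and the bounds on all derivatives depend only on $L$ and the dimension. Since $\int z_s\,d\mu=0$,

$$\int K_s\,d\mu=1,\qquad\int K_se^{z_s}\,d\mu=1.\tag{15}$$

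Also $K_s(0)=1$, $\nabla K_s(0)=i(\bar m-m_s)/2$, and $K_s(-\omega)=\overline{K_s(\omega)}$.

Multiply $K_s$ by a fixed smooth even cutoff, supported in that ball and equal to one for $|\omega|\le\varepsilon$. Let $k_s$ be the inverse transform. It is real, has integral one, and has absolute moments of every order bounded uniformly.

Let $q=n+n'+5$. On each of $\mathbb R^n$ and $\mathbb R^{n'}$, convolve $(1+|x|)^{-q}$ with a radial Schwartz probability density whose transform has compact support, and normalize. The result is bounded below by $c(1+|x|)^{-q}$. Both it and its gradient are bounded by $C(1+|x|)^{-q}$.

Let $\pi$ be the product of these two densities, dilated by a factor $\lambda\ge1$. The preceding bounds give

$$|\pi(x-y)-\pi(x)|\le C\lambda^{-1}(1+|y|)^{2q+1}\pi(x).$$

For large $\lambda$, the transform $\hat\pi$ is supported in $|\omega|\le\varepsilon$, and $\pi_s=k_s*\pi$ satisfies $|\pi_s-\pi|\le\pi/2$. Thus $\pi_s$ is a probability density with $\hat\pi_s=K_s\hat\pi$. Its mean is read from $\nabla K_s(0)$, and (14) follows from (15). ∎

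## V. The Upper Bound

Fix a continuous-time control, and abbreviate $A_t=A_{a_t}$, $b_t=b_{a_t}$, $\sigma_t=\sigma_{a_t}$. We will bound $V^N(x)$ by the cost of this control plus an error independent of the control.

Write $\xi_t=\Phi_tZ_t$, where

$$\dot\Phi_t=A_t\Phi_t,\quad\Phi_0=I,\qquad dZ_t=\Phi_t^{-1}(b_t\,dt+\sigma_t\,dB_t),\quad Z_0=x.$$

The matrices $\Phi_t^{\pm1}$ are uniformly bounded and Lipschitz in $t$, and $\mathbf E\sup_tp(Z_t)\le Cp(x)$. We write $\Phi_k,Z_k$ for the values at $t_k$.

Choose $a^1,\dots,a^n\in\mathcal A$ so that $\Sigma=\sum_i\sigma_{a^i}\sigma_{a^i}^T$ has range $\mathcal S$. Then $\sigma_a\sigma_a^T\le C\Sigma$ for every $a$. Define

$$\Lambda_k^*=h^2I+h\,\Phi_k^{-1}\Sigma\,\Phi_k^{-T}.$$

For any matrix $\Lambda\ge\Lambda_k^*$ and $s\in[t_k,t_{k+1}]$, put

$$m_s=\big(h\Lambda^{-1/2}\Phi_s^{-1}b_s,\ A_s\Phi_s\big),\qquad S_s=h\Lambda^{-1/2}\Phi_s^{-1}\sigma_s\sigma_s^T\Phi_s^{-T}\Lambda^{-1/2}.\tag{16}$$

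Since $\Phi_s^{-1}=\Phi_k^{-1}+O(h)$, these have norms at most a constant $L$ which depends only on the data.

Take $\pi$ from Lemma 4.2 for this $L$, on $\mathbb R^n\times\mathbb R^{n\times n}$. Let $(\zeta,\rho)$ have density $\pi$. Let $X$ be the sum of $\zeta$ and an independent $\mathcal N(0,2LI)$ vector. Then $X$ is rotation-invariant and independent of $\rho$.

We write $\mathbf E'$ for expectation over auxiliary variables, with the controlled path held fixed. The smoothed values are

$$\bar v_j(\Phi,z,\Lambda)=\mathbf E'v_j\big((\Phi+h\rho)(z+\Lambda^{1/2}X)\big).$$

Finally, fix $\kappa\ge2\cdot4^n$, and a constant $C_1$ such that $\kappa\Lambda_k^*\le C_1hI$ always holds. Constants below may depend on $\kappa$.

The first proposition says that one step costs only $O(h^2)$, provided that the smoothing covers the current noise directions.

**Proposition 5.1:** If $\Lambda$ is $\mathcal F_{t_k}$-measurable and $\Lambda_k^*\le\Lambda\le C_1hI$, then for all $j\ge0$,

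$$\bar v_{j+1}(\Phi_k,Z_k,\Lambda)\le\mathbf E\Big[\int_{t_k}^{t_{k+1}}l(\xi_s,a_s)\,ds+\bar v_j(\Phi_{k+1},Z_{k+1},\Lambda)\,\Big|\,\mathcal F_{t_k}\Big]+Ch^2p(Z_k).$$

*Proof:* Let $M_s=\int_{t_k}^s\Phi_u^{-1}\sigma_u\,dB_u$ and $M=M_{t_{k+1}}$. With $\bar S$ the time average of $S_s$, we have $\langle M\rangle_{t_{k+1}}=\Lambda^{1/2}\bar S\Lambda^{1/2}\le L\Lambda$.

Set $\phi(y)=\mathbf E'v_{j+1}((\Phi_k+h\rho)(y+\Lambda^{1/2}\zeta))$. By Itô's formula and the heat equation,

$$\big[\phi*\mathcal N(0,\,2L\Lambda-\langle M\rangle_s)\big](Z_k+M_s)$$

is a local martingale. Quadratic growth makes it a martingale. Therefore

$$\bar v_{j+1}(\Phi_k,Z_k,\Lambda)=\mathbf E\big[\mathbf E'v_{j+1}(Pz)\,\big|\,\mathcal F_{t_k}\big],\tag{17}$$

where

$$P=\Phi_k+h\rho,\qquad z=Z_k+M+\Lambda^{1/2}(\zeta+g),$$

and, given the path, $g\sim\mathcal N(0,2LI-\bar S)$ is independent of $(\zeta,\rho)$.

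Now hold the path fixed. Apply Lemma 4.2 to (16), extending $S_s$ by zero to the second factor, with $\mu$ uniform on $[t_k,t_{k+1}]$. Draw $s$ from $\mu$, and then $(\zeta,\rho)$ from $\pi_s$. By (14), the law of $(\zeta,\rho)$ is still $\pi$. With an independent $w\sim\mathcal N(0,hI)$, set

$$P'=P+hA_s\Phi_s,\qquad z'=z+\Phi_s^{-1}(hb_s+\sigma_sw).$$

By the second identity in (14), $(P',z')$ has the law of $(\Phi_{k+1}+h\rho,\ Z_{k+1}+\Lambda^{1/2}X)$. Hence

$$\mathbf E'v_j(P'z')=\bar v_j(\Phi_{k+1},Z_{k+1},\Lambda).\tag{18}$$

Let $\Xi=P'\Phi_s^{-1}-I$, so that $|\Xi|\le Ch(1+|\rho|)$. Expanding the product,

$$P'z'=Pz+hf(Pz,a_s)+(\sigma_s+\Xi\sigma_s)w+\big[hA_s(\Phi_s-P)z+h\Xi b_s\big].$$

The bracket is at most $Ch^2(1+|\rho|)(1+|z|)$ in norm. Use (11) with $e=\Xi\sigma_s$, and then (3). This gives

$$\mathbf E'v_{j+1}(Pz)\le h\mathbf E'l(Pz,a_s)+\mathbf E'v_j(P'z')+Ch^2\big(p(Z_k)+|M|^2\big).\tag{19}$$

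For the running cost, note that

$$Pz-\xi_s=\Phi_s(M-M_s)+\Phi_s\Lambda^{1/2}(\zeta+g)+O\big(h(1+|\rho|)(1+|z|)\big).$$

Given $s$, the vector $\Lambda^{1/2}(\zeta+g)$ has second moment $O(h)$. Its mean is also $O(h)$, by (16) and the formula for the mean of $\pi_s$. Since $l$ is quadratic,

$$h\mathbf E'l(Pz,a_s)\le\int_{t_k}^{t_{k+1}}\big[l(\xi_s,a_s)+\nabla l(\xi_s,a_s)\cdot\Phi_s(M-M_s)\big]ds+Ch\Big(hp(Z_k)+\sup_s|M_s|^2\Big).$$

Given $\mathcal F_{t_k}$, the gradient term has mean zero, and $\sup_s|M_s|^2$ has mean $O(h)$. Combining this with (17)–(19) proves the claim. ∎

When the smoothing no longer covers the noise directions, we enlarge it by spending extra steps.

**Proposition 5.2:** There is a nonnegative integer-valued auxiliary variable $J$, with finite mean and a law depending only on $\kappa$ and the data, such that for all $j\ge0$, $z\in\mathbb R^n$ and $0\le\Lambda\le C_1hI$,

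$$\mathbf E'\bar v_{j+J}(\Phi_k,z,\Lambda)\le\bar v_j\big(\Phi_k,z,\tfrac14(\Lambda+\kappa\Lambda_k^*)\big)+Chp(z).$$

*Proof:* Fix $\rho$, and put $\phi_j(y)=v_j((\Phi_k+h\rho)y)$. These functions are regular with a constant of the form $C_\rho=C(1+|\rho|)^2$. Use (11) with $e=h\rho\Phi_k^{-1}\sigma_a$, and remove the drift by (3). We obtain

$$\phi_{j+1}(y)\le\mathbf E'\phi_j(y+\Phi_k^{-1}\sigma_aw)+C_\rho hp(y).$$

Apply this $K\ge1$ times for each of $a^1,\dots,a^n$. Then add an independent $\mathcal N(0,Kh^2I)$ vector, estimating its effect by (3). For a standard normal vector $\gamma$, this gives

$$\phi_{j+nK}(y)\le\mathbf E'\phi_j\big(y+(K\Lambda_k^*)^{1/2}\gamma\big)+C_\rho hK^2p(y).\tag{20}$$

Let $X'$ be an independent copy of $X$. Take $K=\lceil4\kappa|X'|^2\rceil$ and $J=nK$, so that $\mathbf E'K^2<\infty$.

Write $U\preceq U'$ if $\mathbf E'\varphi(U)\le\mathbf E'\varphi(U')$ for every convex $\varphi$. If $u$ is uniform on the unit sphere, then $\mathbf E'\varphi(tu)$ is convex and nondecreasing in $t\ge0$. Since $\mathbf E'|\gamma|>1/2$, Jensen's inequality in $|\gamma|$ gives

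$$\sqrt\kappa X'\preceq\sqrt K\gamma.\tag{21}$$

Let $Q=\Lambda+\kappa\Lambda_k^*$. Then $Q^{1/2}=\Lambda^{1/2}O_1+(\kappa\Lambda_k^*)^{1/2}O_2$, where $O_1=\Lambda^{1/2}Q^{-1/2}$ and $O_2=(\kappa\Lambda_k^*)^{1/2}Q^{-1/2}$ are contractions. A contraction is a convex combination of orthogonal matrices, so $O_iX\preceq X$. For convex $\varphi$, it follows that

$$\mathbf E'\varphi(\tfrac12Q^{1/2}X)\le\tfrac12\mathbf E'\varphi(\Lambda^{1/2}X)+\tfrac12\mathbf E'\varphi\big((\kappa\Lambda_k^*)^{1/2}X'\big),$$

which, since $X$ and $X'$ are independent and centered,

$$\le\mathbf E'\varphi\big(\Lambda^{1/2}X+(\kappa\Lambda_k^*)^{1/2}X'\big),$$

which by (21),

$$\le\mathbf E'\varphi(U),\qquad\text{where }U=\Lambda^{1/2}X+(K\Lambda_k^*)^{1/2}\gamma.$$

Take $\varphi(y)=C_\rho|y|^2-\phi_j(z+y)$. As $\mathbf E'|U|^2\le Ch$, we get

$$\mathbf E'\phi_j(z+U)\le\mathbf E'\phi_j(z+\tfrac12Q^{1/2}X)+C_\rho h.$$

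Combine this with (20) at $y=z+\Lambda^{1/2}X$, and average over $\rho$. ∎

*Proof of Theorem 2.2:* Only the right inequality in (2) remains. Let $\Lambda_{-1}=h^2I$, and for $0\le k<N$ define

$$\Lambda_k=\begin{cases}\Lambda_{k-1}&\text{if }\Lambda_{k-1}\ge\Lambda_k^*,\\ \frac14(\Lambda_{k-1}+\kappa\Lambda_k^*)&\text{otherwise.}\end{cases}$$

Call the second case an *update*. By induction, $\Lambda_k^*\le\Lambda_k\le C_1hI$.

At an update, $\Lambda_{k-1}^{-1/2}\Lambda_k^*\Lambda_{k-1}^{-1/2}$ has an eigenvalue greater than one. The determinant is therefore multiplied by at least $4^{-n}(1+\kappa)\ge2$. It starts at $h^{2n}$ and never exceeds $(C_1h)^n$. So on every path, the number of updates is at most

$$\nu=\lceil n\log_2(C_1/h)\rceil.$$

Suppose that $A_a\mathcal S\subset\mathcal S$ for all $a$. Then $\Phi_k^{-1}\mathcal S=\mathcal S$, and so $\Lambda_k^*\le C_2\Lambda_0^*$ with $C_2$ depending only on the data. If we also choose $\kappa\ge4C_2$, no update occurs after $k=0$. In this case we take $\nu=1$ instead.

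Let $\nu_k$ be $\nu$ minus the number of updates before step $k$. Let $J^{(i)}$ be a sum of $i$ independent copies of $J$, and set

$$\Theta_k=\mathbf E'\,\bar v_{N-k+J^{(\nu_k)}}(\Phi_k,Z_k,\Lambda_{k-1}).$$

Apply Proposition 5.2 if there is an update at step $k$, and then Proposition 5.1. This gives

$$\Theta_k\le\mathbf E\Big[\int_{t_k}^{t_{k+1}}l(\xi_s,a_s)\,ds+\Theta_{k+1}\,\Big|\,\mathcal F_{t_k}\Big]+C\big(h^2+h(\nu_k-\nu_{k+1})\big)p(Z_k).$$

Summing over $k$,

$$\Theta_0\le\mathbf E\Big[\int_0^Tl(\xi_s,a_s)\,ds+\Theta_N\Big]+C(1+\nu)hp(x).\tag{22}$$

In $\Theta_0$, the argument $(I+h\rho)(x+hX)$ is within $Ch(1+|x|)$ of $x$ in $L^2$. By (3) and Lemma 4.1,

$$\Theta_0\ge V^N(x)-C(1+\nu)hp(x).$$

In $\Theta_N$, the argument has $\mathbf E'$-mean $\xi_T$ and variance at most $Chp(Z_N)$. By Lemma 4.1 and (4),

$$\Theta_N\le\Psi(\xi_T)+C(1+\nu)hp(Z_N).$$

Insert these bounds in (22), and take the infimum over controls. We obtain $V^N-V\le C(1+\nu)hp$, which proves both assertions. ∎

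We close with the scope of these results. The order $1/N$ in the invariant case cannot be improved, since $d\xi=dB$, $l=x^2$, $\Psi=0$ gives $V-V^N=T^2/(2N)$.

The restriction to state-independent noise cannot be dropped from Theorem 2.2. Take $d\xi^1=dB$, $d\xi^2=2\xi^1dB$, $l=0$, and $\Psi(x)=2|x|^2-|x_1^2-x_2-T|$, which is a minimum of two convex quadratics. Starting from the origin, the expression inside the absolute value vanishes at time $T$. For the Euler chain it equals $\sum_k(w_k^2-h)$, so $V(0)-V^N(0)$ is of order $N^{-1/2}$.

Finally, Theorem 2.1 concerns one initial state and the uniform partitions used in [7]. It rules out a locally uniform first-order estimate for that scheme, and says nothing about graded partitions. We have not tracked how the constants in Theorem 2.2 depend on the dimension.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, Advances in Neural Information Processing Systems, 24 (2011).

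[2] M. Akian and E. Fodjo, *A probabilistic max-plus numerical method for solving stochastic control problems*, Proc. 55th IEEE CDC (2016), arXiv:1605.02816.

[3] O. Bokanowski, J.-F. Chassagneux, M. Scaratti and X. Warin, *Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis*, arXiv:2607.10254 (2026).

[4] W.H. Fleming and H.M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed., Springer, New York, 2006.

[5] S. Gaubert, W.M. McEneaney and Z. Qu, *Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms*, Proc. 50th IEEE CDC-ECC (2011), arXiv:1109.5241.

[6] E.R. Jakobsen, A. Picarelli and C. Reisinger, *Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems*, arXiv:1901.01193 (2019).

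[7] H. Kaise and W.M. McEneaney, *Idempotent expansions for continuous-time stochastic control*, Proc. 49th IEEE CDC (2010).

[8] N.V. Krylov, *Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies*, Electron. J. Probab., 4 (1999), no. 2, 1–19.

[9] Y.P. Liu, A. Sah and M. Sawhney, *A Gaussian fixed point random walk*, arXiv:2104.07009 (2021).

[10] W.M. McEneaney, H. Kaise and S.H. Han, *Idempotent method for continuous-time stochastic control and complexity attenuation*, Proc. 18th IFAC World Congress (2011), 3216–3221.

[11] C. Reisinger and P.A. Forsyth, *Piecewise constant policy approximations to Hamilton–Jacobi–Bellman equations*, Appl. Numer. Math., 103 (2016), 27–47.
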